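# Resolving Markov Blankets under Feedback, Confounding and Selection with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pellet and Elisseeff (2008) showed how to turn the Markov blankets of $d$ variables into the equivalence class of a causal graph with $O(d^2 2^\beta)$ conditional-independence tests, where $\beta$ is the size of the largest blanket. Their theorem excludes feedback loops, hidden common causes and selection bias. We remove all three restrictions. Assuming that independence coincides with $d$-separation, we give a deterministic procedure that uses $O(d\beta(d+2^\beta))$ tests and $2^\beta d^{O(1)}$ time. Every conditional-independence statement can be decided from its output in polynomial time. We then prove that, for all $3\le\beta<d$, every algorithm needs $\Omega(d\beta(d+2^\beta))$ tests, even if it is randomized and is given the blankets. The result applies in particular to faithful linear Gaussian models with cycles and correlated errors.

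**Keywords:** causal structure learning, Markov blanket, feedback, latent confounder, query complexity

## 1. Introduction

This paper asks how many tests are still needed to learn a causal structure once feature selection has supplied the Markov blanket of every variable. For a directed acyclic graph (DAG) without hidden variables, the remaining work is local. Building on Margaritis and Thrun (1999), Pellet and Elisseeff (2008, Theorem 10) proved that a subset search around the triangles of the moral graph finds all spouse links and V-structures. Their stated cost is $O(d^2 2^\alpha)$ tests with $\alpha=\beta-1$. A closer count of their loops gives $O(d\beta2^\beta)$.

The acyclic case has since been refined. Mokhtarian et al. (2021) obtain nearly tight bounds in terms of the in-degree, and Akbari et al. (2021) extend that approach to latent and selection variables. Franquesa Monés et al. (2026) use $d^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph.

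With feedback, two graphs can agree locally and yet differ on an independence between distant variables (Richardson, 1997; Claassen and Mooij, 2023). The CCD algorithm identifies the $d$-separation equivalence class when there are no hidden variables (Richardson, 1996). The CCI algorithm allows hidden and selection variables (Strobl, 2019), but its output is not guaranteed to identify the class (see Claassen and Mooij, 2023). FCI is complete for cyclic models under $\sigma$-separation (Mooij and Claassen, 2020), a criterion that misses some independences of linear systems.

The closest earlier work is that of Hyttinen et al. (2013, Section 5.2). Their SAT-based procedure determines all $d$-separations of a graph with cycles and confounders. They leave open how far the number of tests can be reduced without losing this completeness.

We answer that question for observational data, in terms of the blanket size. The worst-case number of tests is

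$$\Theta\big(d^2\beta+d\beta2^\beta\big).$$

This never exceeds the order $d^22^\beta$ stated by Pellet and Elisseeff for DAGs. Our procedure runs in polynomial time whenever $\beta=O(\log d)$, whatever the number and length of the feedback loops.

Section 2 reviews the graphical notions. Section 3 presents the procedure and the main theorem, Section 4 the matching lower bound, and Section 5 the Gaussian case. We conclude in Section 6 and give the proofs in Appendix A.

### 1.1 Notation

$V$ is a linearly ordered set of $d$ observed variables. Lowercase letters denote nodes and capitals denote sets. A *triple* $(x,y,Z)$ consists of distinct $x,y\in V$ and a set $Z\subseteq V\setminus\{x,y\}$. Its *support* is $\{x,y\}\cup Z$. A *test* of the triple reports whether $x\perp y\mid Z$. Tests are exact except in Section 5.

## 2. Background

### 2.1 Feature Selection

The Markov blanket of $x$ is the set of features strongly relevant to $x$:

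$$N(x)=\{y\ne x:\ x\not\perp y\mid V\setminus\{x,y\}\}.$$

We take the blankets as input. Total conditioning computes them with $\binom d2$ tests, which does not affect our bounds. Put $N[x]=N(x)\cup\{x\}$, and let $\beta\ge1$ bound every $|N(x)|$. We call $x$ and $y$ *far* if $y\notin N[x]$.

### 2.2 Causal Graphs with Feedback

A *mixed graph* has arcs $u\to w$, bidirected edges $u\leftrightarrow w$ and lines $u-w$. Parallel edges and directed cycles are allowed, but self-loops are not. A node $u$ is a *parent* of $w$ if $u\to w$ or $u-w$. A set is *ancestral* if it contains the parents of its members. $\mathrm{An}(T)$ is the least ancestral superset of $T$.

An interior node of a walk is a *collider* if both neighboring edges have an arrowhead at it. A *collider path* is a path whose interior nodes are all colliders. A single edge is a collider path.

**Definition 1 (Moral graphs)** For an ancestral set $A$, the undirected graph $M_A$ on $A$ joins two nodes if a collider path inside $A$ connects them.

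If $B\subseteq A$ are ancestral, then $M_B$ is a subgraph of $M_A$.

The causal graph $\mathcal G^\circ$ has arcs for direct effects and bidirected edges for hidden common causes. Its node set is $V\cup J$, where $J$ is a possibly empty set of childless selection variables. Two nodes are *$d$-connected* given $Z$ if some walk between them has all its colliders in $\mathrm{An}(Z)$ and all its other interior nodes outside $Z$. This is the usual walk form of the definition.

We make the Markov and Faithfulness assumptions: $x\perp y\mid Z$ holds exactly when $x$ and $y$ are not $d$-connected given $Z\cup J$. Two causal graphs are *equivalent* if they give the same independences on $V$.

**Lemma 2 (Moralization)** *There is a mixed graph $\mathcal G$ on $V$, equal to $\mathcal G^\circ$ when $J=\emptyset$, such that for every triple with support $T$,*

$$x\perp y\mid Z\iff Z\text{ separates }x\text{ from }y\text{ in }M_{\mathrm{An}(T)}.\tag{1}$$

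*Every ancestor relation of $\mathcal G^\circ$ between observed nodes also holds in $\mathcal G$.*

This lemma is not new in substance. It combines the moralization criterion (Lauritzen et al., 1990; Richardson, 2003; Forré and Mooij, 2017) with the use of lines to represent selection (Richardson and Spirtes, 2002). From now on, parents, ancestors and moral graphs refer to $\mathcal G$.

## 3. Equivalence Class Construction from Markov Blankets

The procedure maintains an overestimate of the parent relation and uses it to predict test outcomes. Each wrong prediction improves the estimate. The main difficulty is to certify, with few tests, that no wrong prediction remains.

### 3.1 Identifying the Moral Graphs

By (1), $N(x)$ is the neighborhood of $x$ in $M_V$. The *blanket table* records the outcomes of all triples $(x,y,S)$ with $y\in N(x)$ and $S\subseteq N(x)\setminus\{y\}$.

**Property 3** *Let $A$ be ancestral.*

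*(i) If $A$ contains the support of $(x,y,Z)$ and $Z$ separates $x$ from $y$ in $M_A$, then $x\perp y\mid Z$.*

*(ii) Distinct $x,y\in A$ are nonadjacent in $M_A$ if and only if $x\perp y\mid (N(x)\cap A)\setminus\{y\}$.*

Far nodes are never adjacent in $M_A$. The table therefore gives $M_A$ for any set $A$ known to be ancestral.

### 3.2 Recovering Ancestral Information

**Definition 4 (Candidate graph)** A *candidate graph* is a directed graph $P$ on $V$ that contains $u\to w$ whenever $u$ is a parent of $w$, and has no arc between far nodes.

- The *closure* $\mathrm{cl}(T)$ consists of $T$ and all nodes with a directed path to $T$ in $P$. Closures are ancestral.
- A *block* is a strongly connected component of $P$.
- $P$ is *pruned* if each of its arcs $u\to w$ is an edge of $M_{\mathrm{cl}(w)}$.
- For a triple $(x,y,Z)$ with support $T$, $P$ *predicts independence* if $Z$ separates $x$ from $y$ in $M_{\mathrm{cl}(T)}$.
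- A *surprise* is an independent triple for which $P$ does not predict independence.

By Property 3, predictions can be computed from the table, and a predicted independence is always true. Surprises are thus the only possible errors.

To *prune* $P$, we repeatedly delete arcs $u\to w$ that are not edges of $M_{\mathrm{cl}(w)}$. This needs no tests and never deletes an arc from a true parent.

Algorithm 1 turns a surprise into the deletion of an arc. It builds on the known principle that a variable whose addition destroys an independence is not an ancestor of the variables involved (see Claassen and Heskes, 2011). Shiragur et al. (2024) and Franquesa Monés et al. (2026) also use such information to choose later tests.

**Algorithm 1** DeleteArc$(x,y,Z)$, called on a surprise

1. Let $A$ be the closure of the support. Choose an $x$–$y$ path $\pi$ in $M_A$ that avoids $Z$.
2. Let $T$ be the support of the current triple. Choose an arc $u\to w$ of $P$ with $w\in T$ and $u\notin T$.
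3. If $u$ is not on $\pi$, test $(x,y,Z\cup\{u\})$. Otherwise test $(x,u,Z\cup\{y\})$ and $(u,y,Z\cup\{x\})$.
4. If one of these triples is independent, make it the current triple $(x,y,Z)$, keep the part of $\pi$ between its two nodes, and go to step 2.
5. Otherwise delete $u\to w$ and stop.

**Lemma 5** *DeleteArc uses at most $2d$ tests, deletes one arc, and leaves a candidate graph.*

### 3.3 A Complete Algorithm

For far nodes $x,y$ in an ancestral set $A$, let $\Gamma_A(x,y)$ be the set of nodes that directly follow $x$ on some chordless $x$–$y$ path of $M_A$. This set meets every $x$–$y$ path of $M_A$. It is easy to compute: a neighbor $u$ of $x$ in $M_A$ belongs to it exactly when $u$ can reach $y$ in $M_A$ without visiting $x$ or another neighbor of $x$ in $M_A$.

**Definition 6 (Test lists)** A candidate graph determines five lists of triples $(x,y,S)$ with $S\subseteq N(x)\setminus\{y\}$. In lists 2 to 5, $x$ and $y$ are far. Entries of lists 3 and 5 carry a *label*.

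1. All triples with $y\in N(x)$.
2. All triples with $S=\emptyset$, or with $S\ne\emptyset$ and $y\in N(\min S)$.
3. All triples with $\mathrm{cl}(y)\cap N(x)\subseteq S$. The label is $(x,S)$.
4. The triples with $S=(\Gamma_A(x,y)\setminus D)\cup W$. Here $\emptyset\ne W\subseteq N(x)\cap N(y)$ and $A=\mathrm{cl}(\{x,y\}\cup W)$. The set $D$ is a component of the subgraph of $M_{\mathrm{cl}(K)}$ induced on $K\setminus W$, for some block $K$.
5. The triples with $S=\Gamma_A(x,y)\setminus K$. Here $x\notin\mathrm{cl}(y)$, $y\notin\mathrm{cl}(x)$, $A=\mathrm{cl}(\{x,y\})$, and $K$ is a block meeting $N(x)$. Every $u\in S$ with $K\subseteq\mathrm{cl}(u)$ must lie in the block of $x$ or the block of $y$. The label is $(x,y,K\cap N(x))$.

A label stands for a hypothesis about $\mathcal G$. Call $(x,S)$ *valid* if $S=N(x)\cap B$ for some ancestral $B\ni x$. Call $(x,y,R)$ *valid* if $R\cap\mathrm{An}(\{x,y\})=\emptyset$. Validity does not depend on $P$. We will show that, when the lists are processed in order, a single dependent outcome refutes a label for the rest of the run. This is what keeps lists 3 and 5 cheap.

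**Algorithm 2** ResolveBlankets

1. Fill in the blanket table. Let $P$ contain $u\to w$ for all $w$ and all $u\in N(w)$.
2. Prune $P$ and form the five lists.
3. Go through the lists in order. Skip an entry if $P$ predicts independence or its label has been struck out. Otherwise test it, reusing the answer if it was tested before.
   - If it is independent, call DeleteArc on it and go to step 2.
   - If it is dependent and has a label, strike out that label permanently.
4. Return $P$ and the blanket table.

All free choices are made according to the fixed order on $V$.

**Theorem 7** *Let the causal graph have arbitrary cycles, hidden common causes and selection variables, and assume the Markov and Faithfulness conditions. ResolveBlankets uses $O(d\beta(d+2^\beta))$ tests and $2^\beta d^{O(1)}$ time. It returns a candidate graph such that, for every triple,*

$$x\perp y\mid Z\iff Z\text{ separates }x\text{ from }y\text{ in }M_{\mathrm{cl}(\{x,y\}\cup Z)}.\tag{2}$$

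*The right-hand side can be evaluated from the output in time polynomial in $d$.*

Call two nodes *inseparable* if no conditioning set makes them independent.

**Corollary 8** *The output has the following properties.*

*(i) Two causal graphs give the same output if and only if they are equivalent.*

*(ii) If $u\notin\mathrm{cl}(w)$, then $u$ is neither a direct nor an indirect cause of $w$.*

*(iii) Nodes $x,y$ are inseparable if and only if they are adjacent in $M_{\mathrm{cl}(\{x,y\})}$.*

*(iv) If $x,z$ and $z,y$ are inseparable but $x,y$ are not, then $z\in\mathrm{An}(\{x,y\})$ if and only if $z\in\mathrm{cl}(\{x,y\})$.*

For a DAG without hidden or selection variables, (iii) identifies the spouse links and (iv) identifies the V-structures. This is the conclusion of Theorem 10 of Pellet and Elisseeff (2008).

As an example, take a directed cycle $c_1\to\dots\to c_6\to c_1$ and add $x\to c_1$ and $y\to c_4$. Then $N(x)=\{c_1,c_6\}$ and $N(y)=\{c_3,c_4\}$. Every edge of $M_V$ joins inseparable nodes, so a search for spouse links finds nothing, although $x\perp y$. The triple $(x,y,\emptyset)$ is a surprise in list 2. Four calls to DeleteArc remove the four arcs into $x$ and $y$, after which (2) holds.

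## 4. A Matching Lower Bound

**Theorem 9** *Let $3\le\beta<d$. Suppose an algorithm receives the Markov blankets and chooses its tests adaptively. Suppose it identifies the equivalence class, with probability at least $2/3$, for every causal graph with $d$ observed nodes and blankets of size at most $\beta$. Then, on some such graph, it uses $\Omega(d\beta(d+2^\beta))$ tests in expectation. This holds even if selection variables are excluded.*

The term $d\beta2^\beta$ comes from the disjoint-clique construction of Mokhtarian et al. (2021), adjusted to keep the blankets fixed. The term $d^2\beta$ needs a new construction. It has $\Theta(\beta)$ feedback loops, each acting on $\Theta(d)$ childless nodes. Any two distant childless nodes might be confounded with one loop instead of being caused by it, and a test can detect only one of these possibilities.

## 5. The Linear Gaussian Case

Let $X=\Lambda X+\varepsilon$, where $\Lambda$ has zero diagonal, $I-\Lambda$ is invertible, and $\varepsilon$ is Gaussian with positive definite covariance $\Psi$. The causal graph has $u\to w$ if $\Lambda_{wu}\ne0$, and $u\leftrightarrow w$ if $u\ne w$ and $\Psi_{uw}\ne0$. In such a model, $d$-separation implies conditional independence (Spirtes et al., 1998; Koster, 1999).

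**Corollary 10** *Suppose the model is faithful. Run total conditioning and then ResolveBlankets, using partial-correlation tests whose two error probabilities tend to zero with the sample size. With probability tending to one, the run uses $O(d\beta(d+2^\beta))$ tests and its output satisfies (2).*

This extends the recovery of the equivalence class by the TC algorithm (Pellet and Elisseeff, 2008, Theorem 16) to models with cycles and correlated errors.

## 6. Conclusion

In the presence of feedback, confounding and selection, resolving Markov blankets of size at most $\beta$ takes $\Theta(d\beta(d+2^\beta))$ tests in the worst case. A deterministic procedure attains this bound, and its running time is exponential only in $\beta$.

The output determines the equivalence class, but we do not claim that $P$ displays every ancestral relation shared by the class. Like total conditioning, DeleteArc may use large conditioning sets. Whether the same number of tests can be achieved with conditioning sets of size $O(\beta)$ is left open.

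## Appendix A.

### A.1 Preliminary Results

**Proof of Lemma 2** A walk with distinct ends whose interior nodes are all colliders can be shortened to a collider path by cutting out repetitions. We use this freely.

We first prove the criterion for $d$-connection in $\mathcal G^\circ$, with an arbitrary conditioning set $Z$. Every node on a $d$-connecting walk is an ancestor of an end or of a collider, so the walk lies in $\mathrm{An}(T)$. Its ends and non-colliders give a walk in $M_{\mathrm{An}(T)}$ that avoids $Z$.

Conversely, a path in $M_{\mathrm{An}(T)}$ that avoids $Z$ expands to a walk in $\mathrm{An}(T)$ with no non-collider in $Z$. Choose such a walk with the fewest colliders outside $\mathrm{An}(Z)$. If $c$ is one of them, then $c$ has a directed path to $x$ or $y$ that avoids $Z$. Substituting this path for the corresponding part of the walk lowers the count. Hence there is no such $c$, and the walk is $d$-connecting.

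Now let $U$ be the set $\mathrm{An}(J)$ of $\mathcal G^\circ$, and let $V_0=U\cap V$. The graph $\mathcal G$ keeps the arcs of $\mathcal G^\circ$ with head in $V\setminus V_0$. It also has an edge for each collider path of $\mathcal G^\circ$ that has its ends in $V$, its interior in $U$, and an arrowhead at each end outside $V_0$. This edge joins the two ends and has arrowheads exactly at the ends outside $V_0$. Arcs within $V_0$ become lines, so ancestor relations are preserved.

Let $A=\mathrm{An}(T)$ in $\mathcal G$. Parent relations on $V$ differ between the two graphs only where the parent is in $V_0$. Hence $A\cup U$ is the set $\mathrm{An}(T\cup J)$ of $\mathcal G^\circ$.

Take a collider path of $\mathcal G^\circ$ inside $A\cup U$ with ends in $V$, and cut it at its interior nodes outside $U$. If a piece lacks an arrowhead at an end $v\notin V_0$, it begins with an arc $v\to z$. Then $z\notin U$, so the piece is a single retained arc. Thus every piece gives an edge of $\mathcal G$, and these edges form a collider path. Conversely, the interior of a collider path of $\mathcal G$ avoids $V_0$, so the path expands to a collider walk of $\mathcal G^\circ$.

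The moral graph of $\mathcal G^\circ$ on $A\cup U$, with $J$ removed, is therefore $M_{A\cup V_0}$. No edge of $\mathcal G$ joins $V_0\setminus A$ to $A$, because its end in $V_0\setminus A$ would be a parent of the other end. Dropping $V_0\setminus A$ gives (1). ∎

**Proof of Property 3** Part (i) follows from (1), since $M_{\mathrm{An}(T)}$ is a subgraph of $M_A$.

For (ii), put $S=(N(x)\cap A)\setminus\{y\}$. If $x,y$ are nonadjacent in $M_A$, then $S$ separates them there, and (i) applies. If they are adjacent, the interior of a connecting collider path in $A$ lies in $S$. They are then adjacent in $M_{\mathrm{An}(\{x,y\}\cup S)}$, and hence dependent given $S$. ∎

**Proof of Lemma 5** Three facts are maintained: the current triple is independent, its support $T$ has closure $A$, and $\pi$ joins its two nodes in $M_A$ while avoiding $Z$. By (1), they imply $T\ne A$. So the arc in step 2 exists, and $u\in A$. Each repetition adds $u$ to the support, which bounds the number of tests by $2d$.

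Suppose $u\in\mathrm{An}(T)$. Then (1) evaluates the triples of step 3 in $M_{\mathrm{An}(T)}$, where $Z$ separates $x$ from $y$. The set $Z\cup\{u\}$ also separates them. Moreover, $Z$ separates $u$ from at least one of $x,y$. So step 3 finds an independence, whether or not $u$ is on $\pi$. Step 5 is therefore reached only if $u\notin\mathrm{An}(T)$, and then $u$ is not a parent of $w$. ∎

### A.2 Completeness of the Lists

Fix a pruned candidate graph $P$. A directed path of $P$ that ends in a closure $A$ is a path of $M_A$. In particular, each block $K$ induces a connected subgraph of $M_{\mathrm{cl}(K)}$.

A *bridge* of an ancestral set $B$ is a path of $M_{\mathrm{cl}(B)}$ whose two ends lie in $B$ and are nonadjacent in $M_B$, and whose interior avoids $B$. The interior may be empty. Call $B$ *tight* if it has no bridge. This is a form of the collapsibility condition of Asmussen and Edwards (1983). Call $B$ *spanning* if it meets every block contained in $\mathrm{cl}(B)$.

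**Lemma 11** *If $B$ is tight, every chordless path of $M_{\mathrm{cl}(B)}$ with both ends in $B$ lies in $B$. If every ancestral set is tight, there is no surprise.*

**Proof** Let $B$ be tight. On any path of $M_{\mathrm{cl}(B)}$, successive nodes of $B$ are adjacent in $M_B$. This gives the first claim.

For the second, take a triple with support $T$ and put $B=\mathrm{An}(T)$, so that $\mathrm{cl}(B)=\mathrm{cl}(T)$. An $x$–$y$ path of $M_{\mathrm{cl}(T)}$ that avoids $Z$ yields such a path in $M_B$. By (1), the triple is then dependent. ∎

**Lemma 12** *If some ancestral set has a bridge, the lists contain a surprise that is unlabeled or has a valid label. If some spanning ancestral set has a bridge, lists 1 to 4 already contain such a surprise.*

**Proof** We treat both claims together. Among the ancestral sets with a bridge, restricted to spanning sets for the second claim, choose $B$ so that $A=\mathrm{cl}(B)$ is as small as possible. Subject to this, choose $B$ as large as possible. This choice has two consequences.

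**(E1)** Every ancestral $B'$ with $B\subsetneq B'\subseteq A$ is tight. Indeed, $B'$ has closure $A$, and it is spanning if $B$ is.

**(E2)** Let $T\subseteq B$. If $M_{\mathrm{cl}(T)}$ has a path between two far nodes of $B$ with interior outside $B$, then $\mathrm{cl}(T)=A$. Indeed, the path is a bridge of the ancestral set $B\cap\mathrm{cl}(T)$. That set has closure $\mathrm{cl}(T)$, and it is spanning if $B$ is.

*Step 1: a connected set outside $B$.* Since $B$ has a bridge, $B\ne A$. Among the blocks in $A$ that are not contained in $B$, choose $K$ with minimal closure. Then $\mathrm{cl}(K)\setminus K\subseteq B$. Let $D$ be a component of the subgraph of $M_{\mathrm{cl}(K)}$ induced on $K\setminus B$.

A parent of a node of $D$ is adjacent to that node in $M_{\mathrm{cl}(K)}$, so it lies in $B\cup D$. Hence $B\cup D$ is ancestral, and it is tight by (E1). Call a node $v$ *high* if $K\subseteq\mathrm{cl}(v)$, and *low* otherwise.

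*Step 2: the boundary of $D$.* A *spoke* of $v\in B$ is a collider path from a node of $D$ to $v$, all of whose other nodes lie in $B$. Let $\partial$ be the set of nodes that have a spoke. For each $v\in\partial$, fix a shortest spoke and call its length the *depth* of $v$. The interior nodes of this spoke lie in $\partial\cap N(v)$ and have smaller depth.

Suppose a path of $M_A$ leads from $D$ to $v\in B$ and has no other node in $B$. Then $v\in\partial$. To see this, apply tightness of $B\cup D$ to the part of the path that starts at its last node in $D$. This gives a collider path from $D$ to $v$ inside $B\cup D$, and the part that starts at its last node in $D$ is a spoke. Three facts follow.

- Let $\partial_0$ be the set of nodes of $K\setminus D$ adjacent to $D$ in $M_{\mathrm{cl}(K)}$. These nodes lie in $B$, so $\partial_0\subseteq\partial$.
- $\partial$ contains a high node $w$. Follow a directed path of $P$ from $D$ to $B$ until it first enters $B$.
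- Both ends of any bridge of $B$ lie in $\partial$. If the bridge meets $D$, apply the observation to each end. Otherwise its ends are adjacent in $M_{B\cup D}$ by tightness, but not in $M_B$. A connecting collider path in $B\cup D$ then meets $D$ and contains a spoke of each end.

Since $D$ is connected in $M_{\mathrm{cl}(K)}$, we also have the following.

**(L)** Let $x,y\in\partial$ be distinct, and let $T\subseteq B$ contain $x$, $y$ and a high node. Suppose each of $x,y$ either lies in $\partial_0$ or has the interior of its spoke in $T$. Then $M_{\mathrm{cl}(T)}$ has an $x$–$y$ path with interior in $D$.

*Step 3: list 1.* Suppose no two nodes of $\partial$ are far. Let $x,y$ be the ends of a bridge, and put $S=(N(x)\cap B)\setminus\{y\}$. The triple $(x,y,S)$ is in list 1 and is independent by Property 3. Its support contains $\partial$, so it is a surprise by (L).

We may therefore assume that the set $\partial^*$ of nodes of $\partial$ that are far from some node of $\partial$ is nonempty. The low nodes of $A$ form an ancestral set disjoint from $K$. By (L) with $T=B$, applied to a far pair, the union of this set with $B$ still has a bridge. By (E1), all low nodes of $A$ lie in $B$.

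For $x\in\partial^*$, let $f(x)$ be a node of least depth in $\partial\setminus N[x]$. Then $f(x)\in\partial^*$. The interior of the spoke of $f(x)$ lies in $N[x]$ by minimality. It also lies in $N(f(x))$, so it omits $x$. It is therefore contained in $N(x)\cap N(f(x))\cap B$.

*Step 4: list 3.* Suppose that, for some $x\in\partial^*$, the set $N[x]\cap B$ contains a high node and $y=f(x)$ is low. Put $S=N(x)\cap B$. All nodes of $\mathrm{cl}(y)$ are low, so $\mathrm{cl}(y)\subseteq B$. Hence $(x,y,S)$ is in list 3, and its label is valid. It is independent by Property 3. The interiors of both spokes lie in $S$, so it is a surprise by (L).

Assume from now on that there is no such $x$. Then $f$ maps high nodes to high nodes. Moreover, $\partial^*$ contains a high node. Either $w\in\partial^*$, or $w\in N[x]$ for every $x\in\partial^*$, and in the latter case every $f(x)$ is high.

*Step 5: a far pair.* If $\partial^*\cap\partial_0\ne\emptyset$, choose $x$ in this set. It lies in $K$ and is therefore high. Otherwise choose $x$ of least depth among the high nodes of $\partial^*$. Put

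$$y=f(x),\qquad W=N(x)\cap N(y)\cap B.$$

The node $y$ is high, and the interior of its spoke lies in $W$.

In the second case, $f(y)$ is a high node of $\partial^*$, so its depth is at least that of $x$. The interior of the spoke of $x$ then lies in $N[y]\cap N(x)\cap B=W$. In this case we also have $\partial_0\subseteq W$, because $\partial_0$ is disjoint from $\partial^*$.

In both cases, (L) and (E2) give

$$\mathrm{cl}(\{x,y\}\cup W)=A,\tag{3}$$

together with an $x$–$y$ path $\pi$ in $M_A$ whose interior lies in $D$.

*Step 6: list 2.* Suppose $y\in\mathrm{cl}(\{x\}\cup W)$. Let $E$ be the component of $y$ in $M_B-N[x]$, and put

$$S=\{u\in N(x)\cap B:\ N(u)\cap E\ne\emptyset\}.$$

Then $W\subseteq S$, and $S$ separates $x$ from $E$ in $M_B$. Let $y'=y$ if $S=\emptyset$. Otherwise choose $y'\in E\cap N(\min S)$.

The triple $(x,y',S)$ is independent and is in list 2. The closure of its support contains $x$, $W$ and hence $y$, so it equals $A$ by (3). Following $\pi$ and then a path in $E$ connects $x$ to $y'$ in $M_A$ while avoiding $S$. So the triple is a surprise.

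The same argument, with $x$ and $y$ exchanged, applies if $x\in\mathrm{cl}(\{y\}\cup W)$. This covers the first case of Step 5, where $x\in K\subseteq\mathrm{cl}(y)$. We may thus assume that the second case holds, that $x\notin\mathrm{cl}(y)$, and that $y\notin\mathrm{cl}(x)$.

*Step 7: list 4.* Let $\Gamma=\Gamma_A(x,y)$ and $S=(\Gamma\setminus D)\cup W$. Since $B\cup D$ is tight, Lemma 11 gives $\Gamma\subseteq B\cup D$, and so $S\subseteq B$. Every $x$–$y$ path of $M_B$ meets $\Gamma\cap B\subseteq S$. Hence $x\perp y\mid S$. By (3), the support has closure $A$, and $\pi$ avoids $S$. So $(x,y,S)$ is a surprise.

Since $\partial_0\subseteq W\subseteq B$, the set $D$ is a component of the subgraph of $M_{\mathrm{cl}(K)}$ induced on $K\setminus W$. If $W\ne\emptyset$, the surprise is therefore in list 4.

*Step 8: list 5.* Finally, let $W=\emptyset$. Then $\partial_0=\emptyset$, so $D=K$ by connectivity of $K$. Thus $B$ misses $K$ and is not spanning. This finishes the proof of the second claim.

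We show that the surprise of Step 7 is in list 5. The block $K$ meets $N(x)$, as it contains the second node of $\pi$. The label is valid because $\mathrm{An}(\{x,y\})\subseteq B$. It remains to show that every high $u\in B$ lies in the block of $x$ or the block of $y$.

Suppose some high $u\in B$ does not. We have $u\in\mathrm{cl}(\{x,y\})$, and neither of $x,y$ is in the closure of the other. It follows that $x,y\notin\mathrm{cl}(u)$. Follow a directed path of $P$ from $K$ to $u$, and let $v$ be its first node in $B$. Then $v\notin\{x,y\}$. Since $W=\emptyset$, the node $v$ is far from $x$ or from $y$. Both spokes are single edges, so the two cases are symmetric. Say $v$ is far from $x$.

The spoke of $x$, a path within $K$ and the directed path to $v$ together give an $x$–$v$ path in $M_{\mathrm{cl}(\{x,u\})}$ with interior outside $B$. By (E2), $\mathrm{cl}(\{x,u\})=A$. This is impossible, because $y$ lies in neither $\mathrm{cl}(x)$ nor $\mathrm{cl}(u)$. ∎

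**Lemma 13** *ResolveBlankets never strikes out a valid label.*

**Proof** Consider an entry $(x,y,S)$ of list 3, where $S=N(x)\cap B$ for some ancestral $B\ni x$. The set $B\cup\mathrm{cl}(y)$ is ancestral and also meets $N(x)$ exactly in $S$. By Property 3, the entry is independent. So valid labels of list 3 are never struck out.

Consequently, when step 3 reaches list 5, lists 1 to 4 contain no surprise that is unlabeled or validly labeled. By Lemma 12, every spanning ancestral set is tight at that moment.

Consider an entry of list 5 with a valid label $(x,y,R)$, and let $\Gamma=\Gamma_A(x,y)$. Let $L$ be the union of the blocks of $x$ and $y$. Neither node is in the closure of the other, so $A\setminus L$ is its own closure. Hence $\mathrm{An}(\{x,y\})\cup(A\setminus L)$ is a spanning ancestral set with closure $A$. It is tight, so Lemma 11 gives

$$\Gamma\cap L\subseteq\mathrm{An}(\{x,y\}).$$

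By the definition of list 5, each $u\in S$ therefore either lies in $\mathrm{An}(\{x,y\})$ or has a closure disjoint from $K$. In both cases $\mathrm{An}(u)$ misses $R$. So the set $B'=\mathrm{An}(\{x,y\}\cup S)\subseteq A$ misses $R$, which contains $\Gamma\cap K$. Every $x$–$y$ path of $M_{B'}$ then meets $\Gamma\setminus K=S$. The entry is independent, and its label is not struck out. ∎

### A.3 The Upper Bound

**Proof of Theorem 7** Initially $P$ has at most $d\beta$ arcs. By Lemma 5, there are at most $d\beta$ calls to DeleteArc, and so at most $d\beta+1$ passes through the lists. The last pass finds no surprise. By Lemmas 12 and 13, every ancestral set is then tight. Lemma 11 and Property 3 give (2).

We now count tests. The calls to DeleteArc, together with the tests that trigger them, use at most $d\beta(2d+1)$ tests. The remaining tests are bounded list by list. We use the fact that a sequence of successively finer partitions of a set of size at most $\beta$ has fewer than $2\beta$ distinct nonempty parts in total.

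*List 1.* This is the blanket table, which has at most $d\beta2^{\beta-1}$ entries.

*List 2.* This list does not depend on $P$ and has at most $d^2+d\beta2^\beta$ entries.

*List 3.* Each dependent outcome strikes out one of at most $d2^\beta$ labels.

*List 5.* Blocks only split during the run. For each $x$, the nonempty sets $K\cap N(x)$ therefore take fewer than $2\beta$ values. Each dependent outcome strikes out one of at most $2\beta d^2$ labels.

*List 4.* We bound the number of distinct triples that appear during the whole run. Fix $x$, and note that

$$\sum_{y\ne x}|N(x)\cap N(y)|\le\beta^2.$$

At most $2\beta$ nodes $y$ share more than $\beta/2$ neighbors with $x$. They account for at most $2\beta2^\beta$ triples, since always $S\subseteq N(x)$.

At most $\beta^2$ other nodes $y$ occur, each with at most $2^{\beta/2}$ choices of $W$. Fix $y$ and $W$. As arcs are deleted, $A$ and $M_A$ shrink. The neighborhood of $x$ in $M_A$ takes at most $\beta+1$ values. While it is constant, $\Gamma_A(x,y)$ can only shrink, by its description in Section 3.3. So $\Gamma_A(x,y)$ takes at most $(\beta+1)^2$ values.

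The sets $D$, taken over all blocks $K$, partition $V\setminus W$. This partition only becomes finer, because blocks split and their closures shrink. So $D\cap N(x)$ takes at most $2\beta$ values. The number of triples for a fixed $x$ is therefore at most

$$2\beta2^\beta+\beta^2\cdot2^{\beta/2}\cdot2\beta(\beta+1)^2=O(\beta2^\beta).$$

Adding these bounds gives $O(d^2\beta+d\beta2^\beta)$ tests.

In each pass, the lists have $2^\beta d^{O(1)}$ entries. Generating an entry, evaluating a prediction and pruning require only graph searches and table lookups. This gives the time bounds. ∎

**Proof of Corollary 8** The procedure is deterministic and sees only independence information, so equivalent graphs give the same output. The converse in (i) follows from (2). Part (ii) follows from $\mathrm{An}(w)\subseteq\mathrm{cl}(w)$ and Lemma 2.

Put $A=\mathrm{cl}(\{x,y\})$. If $x,y$ are adjacent in $M_A$, they remain adjacent for every larger closure, so they are inseparable by (2). Otherwise $A\setminus\{x,y\}$ makes them independent. This proves (iii).

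For (iv), suppose $z\in A\setminus\mathrm{An}(\{x,y\})$. By (iii), $x,y$ are nonadjacent in $M_A$, and hence in $M_{\mathrm{An}(\{x,y\})}$. They are thus independent given $\mathrm{An}(\{x,y\})\setminus\{x,y\}$. Also by (iii), $x-z-y$ is a path of $M_A$. It avoids that set, which contradicts (2). The other implication holds because $\mathrm{An}(\{x,y\})\subseteq A$. ∎

**Proof of Corollary 10** There are finitely many triples. With probability tending to one, the tests are correct on all of them, and then Theorem 7 applies. ∎

### A.4 The Lower Bound

**Proof of Theorem 9** Suppose we have a base graph and $m$ alternatives with three properties:

- All of them have the same blankets.
- No alternative is equivalent to the base graph.
- Each triple distinguishes the base graph from at most one alternative.

With the same random choices, the runs on the base graph and on an alternative agree until a distinguishing triple is tested. The probability of returning the base class is at least $2/3$ in the first run and at most $1/3$ in the second. So the run on the base graph tests a distinguishing triple with probability at least $1/3$. Summing over the alternatives, it uses at least $m/3$ tests in expectation. We give two such families, each padded with isolated nodes.

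*First family.* The base graph consists of $\lfloor d/(\beta+1)\rfloor$ disjoint complete DAGs on $\beta+1$ nodes. Choose one of these cliques $Q$, a pair $\{x,y\}\subseteq Q$ and a proper subset $S$ of $Q\setminus\{x,y\}$. The alternative orders $Q$ as $S,x,y$ followed by the remaining nodes, and has all forward arcs in $Q$ except $x\to y$.

Since $x,y$ have a common child, the blankets are unchanged. The distinguishing triples are exactly those that test the pair $x,y$ given a set $Z$ with $Z\cap Q=S$. Each such triple determines the alternative. The number of alternatives is

$$\Big\lfloor\frac d{\beta+1}\Big\rfloor\binom{\beta+1}2\big(2^{\beta-1}-1\big)=\Omega(d\beta2^\beta).$$

If $d<2\beta$, then $d<2^\beta$, and this proves the theorem.

*Second family.* Let $d\ge2\beta$. Put $k=\lfloor\beta/3\rfloor$ and $g=\lfloor d/(3k)\rfloor\ge2$. For $1\le i\le k$, the base graph has a directed cycle

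$$C_i:\quad a_{i1}\to b_{i1}\to a_{i2}\to b_{i2}\to\dots\to b_{ig}\to a_{i1}.$$

For $1\le j\le g$, let $Q_j=\{a_{ij},b_{ij}:1\le i\le k\}$. Add a group of $k$ sinks, each with parent set $Q_j$.

An alternative is specified by an index $i$ and an unordered pair of sinks $x,y$ from different groups. For each of these two sinks, with $j$ its group, remove the arcs from $a_{ij}$ and $b_{ij}$, and join the sink to $b_{ij}$ by a bidirected edge.

Let $A$ consist of all the cycles and any set of sinks. In both graphs, $M_A$ consists of the cycle edges and a clique on $Q_j\cup\{s\}$ for each sink $s\in A$ of group $j$. For a modified sink $s$, the clique arises from subpaths of $a_{ij}\to b_{ij}\leftrightarrow s\leftarrow q$ and from the paths $q\to s\leftarrow q'$, where $q,q'\in Q_j\setminus C_i$. The blankets therefore agree and have size at most $3k\le\beta$.

Given all the cycles other than $C_i$, the sinks $x,y$ are independent in the alternative and dependent in the base graph. So the two graphs are not equivalent.

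Now let a triple with support $T$ distinguish them. Then $T$ contains a sink, since the graphs agree on the cycles. Suppose $T$ meets $C_i$ or contains a sink other than $x,y$. Then $\mathrm{An}(T)$ consists of all the cycles and the sinks of $T$ in both graphs, and the answers agree. So $T$ misses $C_i$, and its sinks are among $x,y$. The graph $M_{\mathrm{An}(T)}$ of the alternative is then that of the base graph with $C_i$ deleted.

If $T$ has only one sink, the neighbors of $C_i$ outside $C_i$ form a clique in this moral graph of the base. Every path through $C_i$ can be shortened to avoid it, so the answers agree.

If $T$ has both sinks and misses a second cycle $C_h$, every neighbor of $C_i$ outside $C_i$ lies in $C_h$ or is adjacent to it. Every path through $C_i$ can be rerouted through $C_h$, which is connected and avoids the conditioning set. Again the answers agree.

Thus the sinks in $T$ are exactly $x$ and $y$, and $C_i$ is the only cycle that $T$ misses. The triple determines the alternative. Since $g\ge d/(6k)$, the number of alternatives is

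$$k^3\binom g2\ \ge\ \frac{k^3g^2}4\ \ge\ \frac{kd^2}{144}=\Omega(d^2\beta).$$

The larger of the two bounds is $\Omega(d\beta(d+2^\beta))$. ∎

## References

S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In *NeurIPS*, 2021.

S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika*, 70, 1983.

T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. In *UAI*, 2011.

T. Claassen and J. M. Mooij. Establishing Markov equivalence in cyclic directed graphs. In *UAI*, 2023. arXiv:2309.03092.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. In *AISTATS*, 2026. arXiv:2603.21844.

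A. Hyttinen, P. O. Hoyer, F. Eberhardt, and M. Järvisalo. Discovering cyclic causal models with latent variables: A general SAT-based procedure. In *UAI*, 2013. arXiv:1309.6836.

J. T. A. Koster. On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26, 1999.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *NIPS*, 1999.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. In *UAI*, 2020. arXiv:2005.00610.

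J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

T. Richardson. A discovery algorithm for directed cyclic graphs. In *UAI*, 1996.

T. Richardson. A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 17, 1997.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

P. Spirtes, T. Richardson, C. Meek, R. Scheines, and C. Glymour. Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research*, 27, 1998.

E. V. Strobl. A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. *International Journal of Data Science and Analytics*, 8, 2019. arXiv:1805.02087.
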